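# A Sparsified Doubling Algorithm for High-Accuracy Products with the Solution of an M-Matrix Riccati Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be the minimal nonnegative solution of a nonsymmetric algebraic Riccati equation whose coefficients form a nonsingular M-matrix of order $N$ with $s$ nonzero entries. We give a randomized algorithm that, in exact arithmetic, computes $Xb$ to accuracy $\varepsilon$ in $\tilde O(s\sqrt N)$ operations. If the M-matrix is symmetric, the cost is $\tilde O(s)$. If its numerical range lies in a sector of slope $\chi\ge1$, the cost is $\tilde O(s\chi)$. The hidden factors are polylogarithmic in $N$, the condition number and $1/\varepsilon$. Nothing is assumed about ranks or the sparsity pattern. The exponents are optimal under the $k$-Cycle Hypothesis, for $\chi$ up to $\sqrt s$.

**Keywords:** nonsymmetric algebraic Riccati equation, M-matrix, doubling algorithm, sparsification, matrix sign function.

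**AMS Subject Classifications:** 15A24, 65F45, 65F50, 68Q25.

## 1 Introduction

This paper concerns the cost of computing with the minimal nonnegative solution $X\in\mathbb R^{m\times n}$ of the nonsymmetric algebraic Riccati equation (NARE)

$$XCX-XD-AX+B=0,\qquad\text{where}\quad \mathcal K=\begin{pmatrix}D&-C\\-B&A\end{pmatrix}\tag{1.1}$$

is a nonsingular M-matrix of order $N=m+n$ with $s$ nonzero entries. Such equations describe Wiener–Hopf factorizations of Markov chains [2] and particle transport [3].

The structure-preserving doubling algorithm (SDA) of Guo, Lin and Xu [1] converges quadratically to $X$. Its iterates are dense, so every step needs dense matrix multiplication even when $s=O(N)$. Existing fast methods rely on further structure, such as low-rank $B$ and $C$ [4, 5], displacement structure [6] or, for the related quadratic equations, rank-structured blocks [7]. A general sparse M-matrix has none of these.

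For linear equations no further structure is needed. The dense matrix $\mathcal K^{-1}$ can be applied to a vector, to high accuracy, in nearly linear time [8, 9]. We ask what it costs to apply $X$. The answer, for randomized algorithms in exact arithmetic and up to logarithmic factors, is as follows.

* For every equation (1.1), $s\sqrt N$ operations suffice (Theorem 5.1).
* If $\mathcal K$ is symmetric up to a diagonal similarity, $s$ operations suffice. The condition number of the similarity enters only the logarithmic factors. This case includes reversible Markov chains with killing and the nonsingular transport equations of [3]. When $s=O(N)$, it gives the whole of $X$ in about $N^2$ operations (Corollary 5.1).
* In between, the cost is at most proportional to the slope of a sector containing the numerical range. A polynomial improvement would refute the $k$-Cycle Hypothesis (Theorem 6.1).

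We write the NARE as a linear system involving a matrix sign function, following Roberts [10]. This system may be ill-conditioned, and we precondition it by a sparsified run of SDA. We then show that the sign function can always be applied with about $\sqrt N$ shifted solves, each of nearly linear cost.

Several ideas are borrowed. Alternating squaring with sparsification is due to Peng and Spielman [11]. Our error measure is a variant of the singular value approximation of [12], where nonnegative matrices and their powers are sparsified. Invariant metrics for Riccati maps appear in [13]. Section 3 adapts sampling with degree repair [14], sparsified elimination [9, 15, 16] and eigenvector rounding [17]. Section 4 uses canonical angles [18], a counting bound related to the Dmitriev–Dynkin sector theorem [19], the column sampling argument of [20], and barycentric interpolation as in [21].

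Norms are Euclidean or spectral, $|W|$ is the entrywise modulus, and $\le$ is entrywise. We are given $\varepsilon\in(0,\frac12]$ and $\kappa\ge\|\mathcal K\|\|\mathcal K^{-1}\|$. For $\chi\ge1$, we call $\mathcal K$ **$\chi$-sectorial** if there is a positive diagonal $\Delta_0$, of condition number at most $\kappa$, such that $\mathcal K'=\Delta_0\mathcal K\Delta_0^{-1}$ satisfies

$$|\operatorname{Im}x^*\mathcal K'x|\le\chi\operatorname{Re}x^*\mathcal K'x\qquad(x\in\mathbb C^N).\tag{1.2}$$

Put $L=\log(N\kappa/\varepsilon)$. The symbol $\tilde O$ hides factors $L^{O(1)}$. A number is **moderate** if it is at most $\exp(L^{O(1)})$, and $\Gamma$ denotes a moderate number that may change from line to line. A **tolerance** is a positive number with moderate reciprocal. A loss of accuracy by a factor $\Gamma$ can therefore be absorbed by choosing a smaller tolerance.

"With high probability" (w.h.p.) means with probability $1-N^{-c}$ for any prescribed constant $c$. Arithmetic operations, comparisons, elementary functions, and uniform or Gaussian samples are exact and have unit cost.

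Section 2 treats the doubling map. Section 3 constructs the preconditioner and the shifted solver, and Section 4 evaluates the sign function. Section 5 contains the algorithm and the main theorem, and Section 6 the hard examples.

## 2 The doubling map and some preliminary results

Let $Y$ be the minimal nonnegative solution of the dual equation $YBY-YA-DY+C=0$, and put

$$J=\begin{pmatrix}I_n&0\\0&-I_m\end{pmatrix},\qquad\mathcal H=J\mathcal K,\qquad Z=\begin{pmatrix}0&Y\\X&0\end{pmatrix}.$$

By [2], $R=D-CX$ and $S=A-BY$ are nonsingular M-matrices, and

$$\mathcal H(I+Z)=(I+Z)\operatorname{diag}(R,-S).\tag{2.1}$$

A **weight** is a positive vector $w$ for which $\max w_i/\min w_i$ is moderate.

**Lemma 2.1.** *In $\tilde O(s)$ operations we can w.h.p. find a scalar scaling, a diagonal similarity of moderate condition number, a weight $w$ and a tolerance $\mu$ such that the transformed matrix satisfies*

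$$\max_i\mathcal K_{ii}=\tfrac12,\qquad\mathcal Kw\ge\mu w,\qquad\mathcal K^Tw\ge\mu w.\tag{2.2}$$

*Proof.* Scale $\mathcal K$ to get the first condition. Then $\mathcal K^{-1}\ge2I$ and $\|\mathcal K^{-1}\|\le2\kappa$. By [8, Theorem 2], used with the solver of [9], systems in $\mathcal K$ and $\mathcal K^T$ can be solved w.h.p. to any tolerance in $\tilde O(s)$ operations.

Compute $u,v$ such that all entries of $\mathcal Ku$ and $\mathcal K^Tv$ lie in $[\frac12,\frac32]$. The entries of $u,v$ then lie in $[1,3\kappa\sqrt N]$. With $\Delta=\operatorname{diag}(\sqrt{v_i/u_i})$, the matrix $\Delta\mathcal K\Delta^{-1}$ satisfies (2.2) for $w_i=\sqrt{u_iv_i}$ and $\mu=1/(6\kappa\sqrt N)$. ∎

This transformation replaces $Z$ by $\Delta Z\Delta^{-1}$, so we assume (2.2) until the end of Section 4. For any weight $w$, let $\mathcal S(w)$ be the set of complex square matrices $W$ with

$$|W|w\le(1-\mu)w,\qquad|W|^Tw\le(1-\mu)w.$$

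By the Schur test, such matrices have norm at most $1-\mu$. Since $I-\mathcal K\in\mathcal S(w)$, we have $\|\mathcal H\|\le2$ and $\operatorname{Re}x^*\mathcal Kx\ge\mu\|x\|^2$. Hence

$$\|(\mathcal H-i\omega I)^{-1}\|=\|(\mathcal K-i\omega J)^{-1}\|\le1/\mu\qquad(\omega\in\mathbb R).\tag{2.3}$$

Let $\mathbb B$ be the open unit ball of complex matrices of a given order. Its Carathéodory distance is

$$\operatorname{dist}(P,Q)=\sup_f\operatorname{artanh}\left|\frac{f(P)-f(Q)}{1-\overline{f(P)}f(Q)}\right|,$$

where $f$ ranges over the holomorphic maps from $\mathbb B$ to the unit disc. By definition, holomorphic maps between such balls do not increase this distance. For $P\in\mathbb B$ we also use the local norm

$$\|\mathcal E\|_P=\max_{\|x\|=\|y\|=1}\frac{|x^*\mathcal Ey|}{1-|x^*Py|}\le\frac{\|\mathcal E\|}{1-\|P\|}.$$

**Lemma 2.2.** *Let $P\in\mathbb B$.*

*(i) If $\|Q-P\|_P\le\eta\le\frac12$, then $1-\|Q\|\ge\frac12(1-\|P\|)$, $\|\cdot\|_Q\le2\|\cdot\|_P$ and $\operatorname{dist}(P,Q)\le2\eta$.*

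*(ii) If $Q\in\mathbb B$ and $\operatorname{dist}(P,Q)\le\eta\le\frac13$, then $\|Q-P\|_P\le3\eta$.*

*Proof.* (i) For unit vectors $x,y$ and $P_\zeta=P+\zeta(Q-P)$,

$$1-|x^*P_\zeta y|\ge(1-|\zeta|\eta)(1-|x^*Py|).$$

The case $\zeta=1$ gives the first two claims. Also $P_\zeta\in\mathbb B$ for $|\zeta|<1/\eta$, so the Schwarz–Pick lemma gives $\operatorname{dist}(P,Q)\le\operatorname{artanh}\eta\le2\eta$.

(ii) Take $f(W)=x^*Wy$, $a=f(P)$ and $b=f(Q)$. Then $|a-b|\le\eta|1-\bar ab|\le\eta(1-|a|^2+|a-b|)$, so $|a-b|\le3\eta(1-|a|)$. ∎

For a block matrix $W\in\mathbb B$ with square diagonal blocks, define

$$\operatorname{cl}W=W_{11}+W_{12}(I-W_{22})^{-1}W_{21}.$$

Thus $I-\operatorname{cl}W$ is a Schur complement of $I-W$. Weights are partitioned accordingly as $(w^1,w^2)$.

**Lemma 2.3.** *The map $\operatorname{cl}$ does not increase norms or distances, and it sends $\mathcal S(w)$ into $\mathcal S(w^1)$.*

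*Proof.* If $y=(I-W_{22})^{-1}W_{21}x$, then $W$ sends $(x,y)$ to $((\operatorname{cl}W)x,y)$. Hence $\|\operatorname{cl}W\|\le\|W\|$, and $\operatorname{cl}$ is a holomorphic map between balls. The last claim follows from $|\operatorname{cl}W|\le\operatorname{cl}|W|$ and $(I-|W_{22}|)^{-1}|W_{21}|w^1\le w^2$, applied to $W$ and $W^T$. ∎

Let $P_d$ and $P_o$ be the block diagonal and off-diagonal parts of $P=\begin{pmatrix}E&G\\H&F\end{pmatrix}$. One step of SDA is

$$\Phi(P)=\begin{pmatrix}E(I-GH)^{-1}E&G+E(I-GH)^{-1}GF\\H+F(I-HG)^{-1}HE&F(I-HG)^{-1}F\end{pmatrix}=\operatorname{cl}\begin{pmatrix}P_o&P_d\\P_d&P_o\end{pmatrix}.\tag{2.4}$$

With Cayley parameter $1$, the iterates are $P_{k+1}=\Phi(P_k)$, where

$$P_0=(I+\mathcal K)^{-1}(I-\mathcal K)=\operatorname{cl}\left[\frac12\begin{pmatrix}I-\mathcal K&I-\mathcal K\\I-\mathcal K&I-\mathcal K\end{pmatrix}\right].\tag{2.5}$$

Here $E_0,F_0$ have the opposite sign to those of [1], which does not affect later iterates.

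**Theorem 2.1.** *(i) The map $\Phi$ preserves $\mathbb B$ and $\mathcal S(w)$ and does not increase distances.*

*(ii) $P_k,Z\in\mathcal S(w)$, and $\|P_k-Z\|\le\Gamma(1-\mu)^{2^k}$ for $k\ge1$.*

*Proof.* The last block matrix in (2.4) is a row and column permutation of $P\oplus P$. It lies in $\mathcal S((w,w))$ when $P\in\mathcal S(w)$. Lemma 2.3 therefore gives (i), and with (2.5) it gives $P_k\in\mathcal S(w)$.

The Cayley parameter exceeds all diagonal entries of $\mathcal K$. The convergence theorem of [1] then states that $H_k\to X$, $G_k\to Y$ and

$$E_k=(I-G_kX)\hat R^{2^k},\qquad X-H_k=F_kX\hat R^{2^k},\qquad\hat R=(I+R)^{-1}(I-R),$$

together with the dual identities. Hence $Z\in\mathcal S(w)$, and so $Rw^1\ge Dw^1-Cw^2\ge\mu w^1$. It follows that $\hat R\ge0$ satisfies $\hat Rw^1\le(1-\mu)w^1$. Thus $\|\hat R^j\|\le\Gamma(1-\mu)^j$. The same argument applies to $S$. ∎

**Remark 2.1.** If $L>N$, dense elimination and SDA already give $X$ and $Y$ to any tolerance in $L^{O(1)}$ operations. We therefore assume $L\le N$. All randomized routines below are then called $N^{O(1)}$ times, so their failure probabilities can be summed.

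**Lemma 2.4.** *Suppose that $\|(I-\zeta\mathcal M)^{-1}\|\le\Gamma$ for $|\zeta|\le2$. Run $x_{j+1}=\mathcal Mx_j+c$ from $x_0=0$, with an error of norm at most $\tau$ in each step. Then the fixed point $x_*$ satisfies $\|x_j-x_*\|\le\Gamma(2^{-j}\|x_*\|+2\tau)$.*

*Proof.* Cauchy's estimate gives $\|\mathcal M^j\|\le\Gamma2^{-j}$. Sum the propagated errors. ∎

## 3 Sparse doubling and shifted linear systems

In this section matrices have order at most $2N$, and $\eta\in(0,1)$ satisfies $1/\eta=L^{O(1)}$. We use two known results.

* *Matrix Bernstein inequality* [22]. Consider a sum of independent centered matrices of norm at most $a$, whose row and column variance matrices have norm at most $v$. W.h.p. the sum has norm $O(\sqrt{v\log N}+a\log N)$.
* *Expander decomposition* [23, Theorem 1.2]. In $O(M\phi^{-1}\log^4M)$ operations, a graph with $M$ edges can w.h.p. be partitioned into induced subgraphs of conductance at least $\phi$, with $O(\phi M\log^3M)$ edges between them. We pad with disjoint edges so that $M\ge N$.

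**Lemma 3.1.** *Let $W=\sum_tp_tq_t^T$ with $\sum_t|p_t||q_t|^T\in\mathcal S(w)$, where the vectors have $s'\le N^{O(1)}$ nonzero entries in total. In $\tilde O(s'+N)$ operations we can w.h.p. find $\widetilde W\in\mathcal S(w)$ with $\tilde O(N)$ nonzero entries and $\operatorname{dist}(W,\widetilde W)\le\eta$.*

*Proof.* Represent matrices by bipartite networks. An edge $e$ joins a row vertex $i$ to a column vertex $j$. It has mass $c_e>0$ and phase $\sigma_e$ with $|\sigma_e|=1$, and it contributes $c_e\sigma_e/(w_iw_j)$ to $W_{ij}$. The degree $d_v$ is the total mass at $v$. Initially $d_v\le(1-\mu)w_v^2$. We never increase a degree, so we stay in $\mathcal S(w)$.

For a complex function $h$ on the vertices, put

$$\mathfrak a(h)=\sum_ec_e\bar h_i\sigma_eh_j,\qquad\mathcal Q(h)=\sum_ec_e|h_i-\sigma_eh_j|^2,\qquad\|h\|_d^2=\sum_vd_v|h_v|^2,$$

and $\mathcal Q^+(h)=\mathcal Q(h)+\mu\|h\|_d^2$. Note that $\mathcal Q(h)\le2\|h\|_d^2$.

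For unit vectors $x,y$ and $h=(x_i/w_i;\,y_j/w_j)$, we have $\mathfrak a(h)=x^*Wy$ and $\mathcal Q^+(h)\le2(1-\operatorname{Re}x^*Wy)$. A replacement network with $|\tilde{\mathfrak a}-\mathfrak a|\le\beta\mathcal Q^+$ therefore satisfies $\|\widetilde W-W\|_W\le2\beta$.

Both forms are additive over edges, so we may treat edge-disjoint pieces separately. Within a piece we may substitute $gh$ for $h$, where $|g_v|=1$. This turns $\sigma_e$ into $\bar g_i\sigma_eg_j$, and we undo it after the replacement.

Suppose that two networks have the same constant phase and the same degrees, and that their normalized matrices $[c_{ij}/\sqrt{d_id_j}]$ differ by at most $\delta$ in norm. The difference of their mass matrices has zero row and column sums. Hence

$$|\tilde{\mathfrak a}(h)-\mathfrak a(h)|\le\tfrac\delta2\|h-h_0\|_d^2\quad\text{whenever $h_0$ is constant on each side.}\tag{3.1}$$

The parameter $\delta=L^{-O(1)}$ is fixed at the end.

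*Step 1: rank-one terms.* After a substitution, the piece $p_tq_t^T$ has phases $1$ and masses $d_id_j/\tau$, where $\tau$ is its total mass. Cut a circle of length $\tau$ into arcs of lengths $d_i$, and again into arcs of lengths $d_j$. Rotate the second partition uniformly at random, and use the lengths of the intersections as masses.

This network has the correct degrees and the correct expectation. It has no more edges than vertices, and its normalized matrix has norm at most $1$. By Bernstein's inequality, the average of $O(\delta^{-2}\log N)$ independent copies has normalized error at most $\delta$.

Let $h_0$ consist of the degree-weighted means of $h$ on the two sides. For this piece $\|h-h_0\|_d^2\le\mathcal Q(h)$, so (3.1) bounds the error by $\delta\mathcal Q$. Altogether $\tilde O(s')$ edges remain.

*Step 2: expanders.* Merge parallel edges, and delete the matrix entries of modulus less than $\delta\mu/(2N)$. This changes the matrix by at most $\delta$ in the local norm. The remaining masses lie in $\tilde O(1)$ dyadic classes.

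In each class apply the expander decomposition with $\phi=\Theta(\log^{-3}N)$, leaving at most half of the edges, and repeat on those. Every vertex then belongs to $\tilde O(1)$ pieces. By Cheeger's inequality, each piece satisfies

$$\lambda\|h-\langle h\rangle\|_d^2\le\sum_ec_e|h_i-h_j|^2,\qquad\lambda=\phi^2/8,\tag{3.2}$$

where $\langle h\rangle$ is the degree-weighted mean. Fix a piece and put $\operatorname{vol}=\sum_vd_v$. Applying (3.2) to $|h|$ gives

$$\big\||h|-\langle|h|\rangle\big\|_d^2\le\mathcal Q(h)/\lambda.\tag{3.3}$$

*Step 3: aligning the phases.* Let $\|f\|_d=1$ and $q=\mathcal Q(f)$. Write $f=|f|g$ with $|g_v|=1$. We claim that $\mathcal Q(g)\le12q\operatorname{vol}/\lambda$.

For $q>\lambda/2$ this follows from $\mathcal Q(g)\le2\operatorname{vol}$. Otherwise put $a=\langle|f|\rangle$. Then (3.3) gives $a^2\operatorname{vol}\ge\frac12$ and $a^2\mathcal Q(g)\le2\mathcal Q(f)+4\|f-ag\|_d^2\le6q/\lambda$, which proves the claim.

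Make the substitution by $g$, so that $\sum_ec_e|1-\sigma_e|^2\le12q\operatorname{vol}/\lambda$. For arbitrary $h$, use $|h_v|^2\le2\langle|h|\rangle^2+2(|h_v|-\langle|h|\rangle)^2$, then (3.3) and (3.2). This gives

$$\mathcal F(h):=\sum_ec_e|1-\sigma_e|^2(|h_i|^2+|h_j|^2)\le\frac{48q\|h\|_d^2+8\mathcal Q(h)}\lambda,\qquad\|h-\langle h\rangle\|_d^2\le\frac{2\mathcal Q(h)+2\mathcal F(h)}\lambda.\tag{3.4}$$

Let $\mathcal L$ be the operator of $\mathcal Q$ in the inner product of $\|\cdot\|_d$. Its eigenvalues satisfy $0\le\nu_1\le\nu_2\le\dots\le2$ and $\nu_1\le1$. Taking $f$ to be a lowest eigenvector in (3.4) shows that $\mathcal Q(h)\ge\lambda^2\|h\|_d^2/114$ on a hyperplane. Hence $\nu_2\ge\lambda^2/114$.

Every eigenvalue greater than $2\nu_1$ thus exceeds $\nu_1$ by at least $\lambda^2/228$. So $\tilde O(1)$ power iterations with $I-\mathcal L/2$, from a Gaussian start, w.h.p. produce $f$ with $q\le2\nu_1+\mu$. We use this $f$. Then (3.4) becomes

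$$\mathcal F(h)\le104\lambda^{-1}\mathcal Q^+(h),\qquad\|h-\langle h\rangle\|_d^2\le210\lambda^{-2}\mathcal Q^+(h).\tag{3.5}$$

*Step 4: rounding the phases.* Mark on the unit circle the angles $0$ and $\pm\pi(1+\delta)^{-k}$ for $k=0,1,\dots$, stopping at the first one below $\delta\sqrt\mu$. There are $\tilde O(1)$ marked points. Each phase has a multiple $r_e\sigma_e$ on the chord between the adjacent marked points, and

$$0\le1-r_e\le\delta^2(|1-\sigma_e|^2+\mu).$$

Split $e$ into two edges with these marked phases, according to this convex combination. The degrees are unchanged, and $\mathfrak a$ changes by at most $\frac{\delta^2}2(\mathcal F(h)+\mu\|h\|_d^2)$.

*Step 5: sampling.* Take the edges of the piece with one marked phase, and let $d'$ be their degrees. Keep each edge independently with probability

$$\pi_e=\min\{1,\;c_0\delta^{-2}(\log N)\,c_e(1/d'_i+1/d'_j)\},$$

and give it mass $c_e/\pi_e$. The centered normalized summands have norms and total variances at most $\delta^2/(c_0\log N)$. For a large constant $c_0$, w.h.p. the normalized error is at most $\delta$. By Chernoff's bound, w.h.p. all degrees are correct within factors $1\pm\delta$, and there are on average $\tilde O(1)$ edges per vertex.

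Divide the masses by $1+\delta$. The degree deficits now lie in $[0,2\delta d_v']$ and have equal totals on the two sides. Fill them by intersecting arcs as in Step 1, using the same marked phase. The degrees are now exact, and the normalized error is at most $4\delta$. Summing (3.1) over the marked phases bounds the change in $\mathfrak a$ by $2\delta\|h-\langle h\rangle\|_d^2$.

By (3.5) and Lemma 2.2, all steps together move the matrix a distance $O(\delta\lambda^{-2})$. Take $\delta$ to be a small constant times $\eta\lambda^2$. ∎

**Lemma 3.2.** *Let $W\in\mathcal S(w)$ be a block matrix with $s'$ nonzero entries. In $\tilde O(s'+N)$ operations we can w.h.p. find a matrix in $\mathcal S(w^1)$ with $\tilde O(N)$ nonzero entries, at distance at most $\eta$ from $\operatorname{cl}W$.*

*Proof.* We use partial squaring, as in [16]. Put

$$\Psi(W)=\begin{pmatrix}W_{11}&W_{12}/\sqrt2\\W_{21}/\sqrt2&0\end{pmatrix}+\begin{pmatrix}W_{12}/\sqrt2\\W_{22}\end{pmatrix}\begin{pmatrix}W_{21}/\sqrt2&W_{22}\end{pmatrix}.$$

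The identity $I+(I+T)(I-T^2)^{-1}(I+T)=2(I-T)^{-1}$ shows that $\operatorname{cl}\Psi(W)=\operatorname{cl}W$. The matrix $\Psi(W)$ is a sum of rank-one terms whose factors have $O(s')$ nonzero entries. The moduli of these terms add up to $\Psi(|W|)$.

Let $w'=(w^1,w^2/\sqrt2)$ and $z=|W_{21}|w^1+|W_{22}|w^2\le(1-\mu)w^2$. Then

$$\Psi(|W|)w'=\begin{pmatrix}|W_{11}|w^1+\frac12|W_{12}|(w^2+z)\\(|W_{21}|w^1+|W_{22}|z)/\sqrt2\end{pmatrix}\le(1-\mu)w'.$$

The same holds for the transpose, so Lemma 3.1 applies with the weight $w'$.

Apply $\Psi$ and sparsify, $k$ times in succession, with error $\eta/(2k)$ each time. The result $W'$ lies in $\mathcal S((w^1,2^{-k/2}w^2))$, and Lemma 2.3 gives $\operatorname{dist}(\operatorname{cl}W',\operatorname{cl}W)\le\eta/2$. Since $|W'_{21}|w^1\le2^{-k/2}w^2$, we have

$$\|\operatorname{cl}W'-W'_{11}\|\le\|W'_{21}\|/\mu\le\Gamma2^{-k/2}.$$

Choose $k=\tilde O(1)$ so that this is at most $\eta\mu/4$, and return $W'_{11}$. All weights used have moderate ratios. ∎

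**Theorem 3.1.** *In $\tilde O(s)$ operations we can w.h.p. compute a matrix $\widetilde Z$ with $\tilde O(N)$ nonzero entries and $\|\widetilde Z-Z\|_Z\le\frac14$.*

*Proof.* By Theorem 2.1(ii), there is $k=\tilde O(1)$ with $\|P_k-Z\|\le\mu/48$. Then $\operatorname{dist}(P_k,Z)\le\frac1{24}$. Evaluate (2.5) and $k$ steps (2.4) by Lemma 3.2, with $\eta=1/(24(k+1))$. By Theorem 2.1(i) the errors at most add, so the result is within distance $\frac1{12}$ of $Z$. Apply Lemma 2.2(ii). ∎

**Theorem 3.2.** *For real $\omega$ of moderate modulus, $(\mathcal H-i\omega I)^{-1}$ can w.h.p. be applied to a unit vector, to any tolerance, in $\tilde O(s)$ operations.*

*Proof.* Let $\Lambda$ be the diagonal part of $\mathcal K-i\omega J=J(\mathcal H-i\omega I)$, and write this matrix as $\Lambda^{1/2}(I-W)\Lambda^{1/2}$. Since $|\Lambda_{ii}|\ge\mathcal K_{ii}\ge\mu$, (2.2) gives $W\in\mathcal S(u)$ for the weight $u=|\Lambda|^{1/2}w$. It suffices to solve systems in $I-W$.

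Put $W_0=W$. Given $W_j$, mark each of its indices with probability $\frac14$. Let $\mathcal I_j$ consist of the marked $i$ for which the marked indices carry at most half of $\sum_{k\ne i}|(W_j)_{ik}|u_k$. By Markov's inequality each index lies in $\mathcal I_j$ with probability at least $\frac18$. Within $O(\log N)$ trials we w.h.p. obtain at least $\frac1{16}$ of the indices.

Jacobi's iteration for the $\mathcal I_j$ block of $I-W_j$ converges with rate $\frac12$ in the $u$-weighted maximum norm. Eliminate $\mathcal I_j$ by Lemma 3.2, obtaining

$$W_{j+1}=\operatorname{cl}W_j+\mathcal E_j,\qquad\operatorname{dist}(W_{j+1},\operatorname{cl}W_j)\le\eta.$$

No index remains after at most $\ell=O(\log N)$ steps. We take $\eta=1/(222\ell)$.

Pad the $\mathcal E_j$ with zeros, and put $\mathcal E=\sum_j\mathcal E_j$ and $T(\zeta)=I-W-(1-\zeta)\mathcal E$. Each $\mathcal E_j$ is supported on the indices that survive step $j$. Hence the pivot rows and columns at step $j$ of block elimination in $T(\zeta)$ are those of $I-W_j(\zeta)$, where

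$$W_0(\zeta)=W,\qquad W_{j+1}(\zeta)=\operatorname{cl}W_j(\zeta)+(1-\zeta)\mathcal E_j.$$

We claim that for $|\zeta|\le2$ we have $W_j(\zeta)\in\mathbb B$ and $\operatorname{dist}(W_j(\zeta),W_j)\le37j\eta\le\frac16$. Suppose this holds for $j$. The same distance bound holds after applying $\operatorname{cl}$. By Lemma 2.2, the local norm of $\mathcal E_j$ is at most $3\eta$ at $\operatorname{cl}W_j$, and hence at most $6\eta$ at $\operatorname{cl}W_j(\zeta)$. Adding $(1-\zeta)\mathcal E_j$ therefore moves the latter matrix by at most $36\eta$. The triangle inequality completes the induction.

It follows that $\|W_j(\zeta)\|\le1-\mu/2$. All inverse pivots thus have norm at most $2/\mu$, and

$$\|T(\zeta)^{-1}\|\le(2/\mu)^{O(\ell)}\le\Gamma\qquad(|\zeta|\le2).$$

Since $W_j(0)=W_j$ is sparse, block substitution with Jacobi solves applies $T(0)^{-1}$ to any tolerance in $\tilde O(s)$ operations. Errors in these solves are again amplified by at most $(2/\mu)^{O(\ell)}$.

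Use $T(0)$ to precondition Richardson's iteration for $T(1)=I-W$. The iteration matrix $\mathcal M=-T(0)^{-1}\mathcal E$ satisfies $(I-\zeta\mathcal M)^{-1}=T(\zeta)^{-1}T(0)$. By Lemma 2.4, $\tilde O(1)$ steps suffice. ∎

## 4 Evaluation of the sign function

In the next two lemmas, $T$ is a real matrix of order at most $N$ with nonpositive off-diagonal entries, such that $Tu>0$ and $T^Tu>0$ for some $u>0$. Write $T=U+iV$ with $U,V$ Hermitian. Then $U$ is a symmetric nonsingular M-matrix, so it is positive definite.

**Lemma 4.1.** *(i) $|x^*Vx|\le3N\,x^*Ux$ for all $x$.*

*(ii) If $Q$ has $k$ orthonormal columns, then the eigenvalues $\lambda_j$ of $Q^*TQ$ satisfy $\sum_j(\frac\pi2-\arg\lambda_j)\ge k^2/(8N)$.*

*Proof.* Let $t_1\ge t_2\ge\cdots$ be the eigenvalues of $U^{-1}V$. They are symmetric about $0$, because $T$ is real.

By the matrix-tree theorem, the determinant of a matrix with nonpositive off-diagonal entries is a polynomial with nonnegative coefficients in its row sums and off-diagonal moduli. Applying this to $(T^T+yT)\operatorname{diag}(u)$ gives

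$$0<\det(T^T+yT)\le\det(2U)\qquad(0\le y\le1).$$

Put $z=(1-y)/(1+y)$, so that $T^T+yT=2(U-izV)/(1+z)$. The inequality becomes

$$\prod_j(1+z^2t_j^2)\le(1+z)^{2N}\le e^{2Nz}\qquad(0\le z\le1).$$

If $t_j\ge1$, the choice $z=1/t_j$ gives $2^j\le e^{2N/t_j}$. So $t_j\le3N/j$ for every $j$, and (i) follows.

Let $t_1'\ge t_2'\ge\cdots$ be the corresponding numbers for $Q^*TQ$. The minimax principle gives $t_j'\le t_j$. Following the argument of $\det Q^*(U+iyV)Q$ continuously from $y=0$ to $y=1$ gives $\sum_j\arg\lambda_j=\sum_j\arctan t_j'$. The sum in (ii) is therefore at least $\sum_{j\le k}\arctan\frac j{3N}\ge\sum_{j\le k}\frac j{4N}$. ∎

**Lemma 4.2.** *Let $\tau>0$, $\omega_1,\dots,\omega_q\in[\tau,2\tau]$ and $0<\delta\le\frac12$. For any complex vector $b$, the matrix $\mathcal X$ with columns $(T-i\omega_jI)^{-1}b$ has $O(\sqrt N\log(1/\delta))$ singular values greater than $\delta\|\mathcal X\|$.*

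*Proof.* Let there be $k$ such singular values. Collect them in a diagonal matrix $\Sigma$, and let $U_1,V_1$ hold the corresponding left and right singular vectors. Every column of $T\mathcal X-i\mathcal X\operatorname{diag}(\omega_j)$ equals $b$. Hence

$$U_1^*TU_1=i\Sigma\Omega\Sigma^{-1}+b_1c^*$$

for some vectors $b_1,c$. Here $\Omega=V_1^*\operatorname{diag}(\omega_j)V_1$ is Hermitian with spectrum in $[\tau,2\tau]$.

Put $\theta=1/(8\sqrt N)$. Rounding down to powers of $1+\theta$, write $\Sigma=\Sigma_0\Delta$ with $I\le\Delta\le(1+\theta)I$. The diagonal matrix $\Sigma_0$ has $p=O(\theta^{-1}\log(1/\delta))$ distinct eigenvalues.

Let the columns of $Q$ be an orthonormal basis of the orthogonal complement of $\operatorname{span}\{\Sigma_0^jb_1:j\ge0\}$. This space has dimension $k'\ge k-p$, is orthogonal to $b_1$, and reduces $\Sigma_0$. Therefore $Q^*U_1^*TU_1Q$ is similar to $iQ^*\Delta\Omega\Delta^{-1}Q$.

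Since $\|\Delta\Omega\Delta^{-1}-\Omega\|\le4\theta\tau$, its eigenvalues lie within $4\theta\tau$ of the segment $i[\tau,2\tau]$. Their arguments are thus at least $\frac\pi2-8\theta$. Lemma 4.1(ii) gives $k'^2/(8N)\le8\theta k'$. So $k\le p+8\sqrt N$. ∎

**Lemma 4.3.** *Suppose that (1.2) holds with $1\le\chi\le3N$ after a diagonal similarity of moderate condition number. Then $\operatorname{sign}(\mathcal H)$ is approximated, to any tolerance, by an explicit sum*

$$\sum_{j=1}^qa_j(\mathcal H-z_jI)^{-1},\qquad q=\tilde O(\chi).\tag{4.1}$$

*The $z_j$ are imaginary, and $|a_j|$, $|z_j|^{\pm1}$ and $|z_j-z_k|^{-1}$ for $j\ne k$ are moderate.*

*Proof.* Put $[x]^2=\operatorname{Re}x^*\mathcal K'x$. By (1.2), $|y^*\mathcal K'x|\le(1+\chi)[x][y]$. Hence $\|\mathcal K'x\|\le(1+\chi)\|\mathcal K'\|^{1/2}[x]$, and so $[x]^2\ge\|x\|^2/\Gamma$.

Let $\alpha=\arctan(1/\chi)$ and $z=\pm ie^t$ with $|\operatorname{Im}t|\le\alpha/2$. The line $\mathbb Rz$ makes an angle at least $\alpha/2$ with the sector in (1.2). Since $x^*Jx$ is real,

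$$|x^*(\mathcal K'-zJ)x|\ge[x]^2\sin(\alpha/2).$$

Diagonal matrices commute with $J$, so $\|(\mathcal H-zI)^{-1}\|\le\Gamma$. Consequently

$$f(t)=\frac{e^t}\pi\left[(\mathcal H-ie^tI)^{-1}+(\mathcal H+ie^tI)^{-1}\right]=\frac2\pi e^t\mathcal H(\mathcal H^2+e^{2t}I)^{-1}$$

is holomorphic in this strip and satisfies $\|f(t)\|\le\Gamma e^{-|\operatorname{Re}t|}$.

Its integral over $\mathbb R$ is $\operatorname{sign}(\mathcal H)$. By [24, Theorem 5.1], the trapezoidal rule with step $h$ has error at most $4\Gamma/(e^{\pi\alpha/h}-1)$. Take $h=\alpha/L^{O(1)}$ and truncate the sum at $|t|=L^{O(1)}$. ∎

**Theorem 4.1.** *The matrix $\operatorname{sign}(\mathcal H)$ can w.h.p. be applied to a unit vector $b$, to any tolerance, in $\tilde O(s\sqrt N)$ operations. Under the hypothesis of Lemma 4.3, $\tilde O(s\chi)$ operations also suffice.*

*Proof.* The second claim follows from (4.1) and Theorem 3.2. In general, Lemma 4.1(i) lets us use (4.1) with $\chi=3N$, so $q=\tilde O(N)$. We must approximate $\sum_ja_jx_j$, where $x_j=(\mathcal H-z_jI)^{-1}b$, while computing only $\tilde O(\sqrt N)$ of the $x_j$. Let $\delta$ be a tolerance. All factors $\Gamma$ below are independent of $\delta$.

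*A small subspace.* By (2.1),

$$x_j=(I+Z)\operatorname{diag}\big((R-z_jI)^{-1},-(S+z_jI)^{-1}\big)(I+Z)^{-1}b.$$

Since $\|Z\|\le1-\mu$, the matrices $I+Z$, $R$ and $S$ have moderate condition numbers. As in Lemma 2.1, moderately conditioned diagonal similarities bring $R$ and $S$ into the form required in Lemma 4.2.

Split the nodes into $\tilde O(1)$ groups according to the sign and dyadic size of $\operatorname{Im}z_j$. Apply Lemma 4.2 to each group, conjugating when the sign is negative. We obtain an orthogonal projector $\Pi$, of rank less than an explicit bound $r=\tilde O(\sqrt N)$, such that $\|x_j-\Pi x_j\|\le\delta$ for all $j$. The algorithm does not compute $\Pi$.

*Sampling.* Let $\mathcal U$ be the set of untreated indices. If $|\mathcal U|\le4r$, solve the remaining systems. Otherwise choose a uniformly random subset $\mathcal C\subset\mathcal U$ of size $4r$. For $k\in\mathcal C$ compute $\tilde x_k$ with $\|\tilde x_k-x_k\|\le\delta$.

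Call $j\in\mathcal U\setminus\mathcal C$ *covered* if

$$(\Pi x_j,1)=\sum_{k\in\mathcal C}c_k(\Pi x_k,1)\quad\text{with all }|c_k|\le1.$$

Any $4r+1$ of the vectors $(\Pi x_j,1)$ contain a basis of their span of maximal volume, with at most $r$ elements. By Cramer's rule, the others have coefficients of modulus at most $1$ in this basis. By symmetry, a random $j\in\mathcal U\setminus\mathcal C$ is uncovered with probability at most $r/(4r+1)$. So, with probability at least $\frac12$, at most $|\mathcal U|/2$ indices are uncovered.

*Interpolation.* For $y\in\mathbb C^{\mathcal C}$ and $j\in\mathcal U\setminus\mathcal C$, put

$$\ell_j(y)=\sum_{k\in\mathcal C}\frac{y_k}{z_k-z_j},\qquad\nu(y)^2=\Big\|\sum_{k\in\mathcal C}y_k\tilde x_k\Big\|^2+\delta^2\|y\|^2.$$

The relation $(\mathcal H-z_jI)x_k=b+(z_k-z_j)x_k$ gives

$$(\mathcal H-z_jI)\Big(\sum_k\frac{y_kx_k}{z_k-z_j}-\ell_j(y)x_j\Big)=\sum_ky_kx_k.\tag{4.2}$$

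By (2.3), whenever $\ell_j(y)\ne0$,

$$\Big\|x_j-\frac1{\ell_j(y)}\sum_k\frac{y_k\tilde x_k}{z_k-z_j}\Big\|\le\frac{\Gamma\nu(y)}{|\ell_j(y)|}.\tag{4.3}$$

Now let $j$ be covered, so that $\|\sum_kc_kx_k-x_j\|\le q\delta$. The vector $y_k=c_k(z_k-z_j)$ has $\ell_j(y)=1$, and (4.2) gives $\nu(y)\le\Gamma\delta$. Hence

$$\sup_{y\ne0}|\ell_j(y)|/\nu(y)\ge1/(\Gamma\delta)\quad\text{for every covered }j.\tag{4.4}$$

*One vector $y$ for all covered indices.* A sparse random embedding with $\tilde O(r)$ rows and $\tilde O(1)$ nonzero entries per column w.h.p. preserves norms within a factor $2$ on a fixed subspace of dimension $O(r)$ [25]. Apply it to the span of the real and imaginary parts of the $\tilde x_k$, append $\delta I$, and compute a QR factorization. In $\tilde O(Nr+r^3)$ operations this gives a triangular matrix $\mathcal T$ with $\frac12\nu(y)\le\|\mathcal Ty\|\le2\nu(y)$.

Take $y=\mathcal T^{-1}g$, where $g$ is a standard complex Gaussian vector. W.h.p. $\nu(y)\le N^{O(1)}$. For covered $j$, (4.4) shows that $\ell_j(y)$ is Gaussian with standard deviation at least $1/(2\Gamma\delta)$. So w.h.p. $\nu(y)\le\Gamma\delta|\ell_j(y)|$ for all covered $j$.

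Accept $j$ if $\nu(y)\le\sqrt\delta\,|\ell_j(y)|$. For a sufficiently small tolerance $\delta$, every covered index is accepted. For every accepted index, the interpolant in (4.3) has error at most $\Gamma\sqrt\delta$.

We do not form these interpolants separately. We add their coefficients, with the factors $a_j$, in $O(qr)$ operations, and then form one linear combination of the $\tilde x_k$, including the terms $a_k\tilde x_k$. Then we remove $\mathcal C$ and the accepted indices from $\mathcal U$.

W.h.p. $O(\log N)$ rounds exhaust $\mathcal U$. Each costs $\tilde O(sr+qr+r^3)=\tilde O(s\sqrt N)$, because $s\ge N$. The total error in $\sum_ja_jx_j$ is at most $\Gamma\sqrt\delta$. ∎

## 5 The algorithm for the NARE

The eigenvalues of $R$ and $S$ have positive real parts. So (2.1) gives $\operatorname{sign}(\mathcal H)(I+Z)=(I+Z)J$. Since $J(I+Z)J=I-Z$, it follows that

$$\tfrac12\big(I+J\operatorname{sign}(\mathcal H)\big)=(I+Z)^{-1}.\tag{5.1}$$

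The linear system with this matrix and right-hand side $(b,0)$ has the solution $(b,Xb)$. Its inverse is approximated by the output of sparsified SDA.

**Algorithm PSDA (preconditioning by SDA).**

1. Scale $\mathcal K$ by Lemma 2.1, and scale $c=(b,0)$ accordingly.
2. Compute $\widetilde Z$ by Theorem 3.1.
3. Starting from $x_0=0$, perform $\tilde O(1)$ steps of
$$x_{j+1}=x_j+(I+\widetilde Z)\Big(c-\tfrac12x_j-\tfrac12J\operatorname{sign}(\mathcal H)x_j\Big),$$
evaluating the sign function by Theorem 4.1.
4. Undo the scaling, and return the real part of the last $m$ components.

**Theorem 5.1.** *Let $\mathcal K$ be a nonsingular M-matrix of order $N$, with $s$ nonzero entries and condition number at most $\kappa$. Given $b\in\mathbb R^n$ and $\varepsilon\in(0,\frac12]$, Algorithm PSDA in exact arithmetic w.h.p. returns $x$ with*

$$\|x-Xb\|\le\varepsilon\|b\|.$$

*The number of operations is at most*

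*(i) $s\sqrt N\,\log^{O(1)}(N\kappa/\varepsilon)$ in all cases;*

*(ii) $s\chi\,\log^{O(1)}(N\kappa/\varepsilon)$ if $\mathcal K$ is $\chi$-sectorial and $\chi$ is given.*

*The same bounds hold for products with $Y$, $X^T$ and $Y^T$.*

*Proof.* Scaling changes errors only by a moderate factor. So it suffices to compute $(I+Z)c$ to an arbitrary tolerance, under (2.2) and with $\|c\|=1$.

Put $\mathcal E=\widetilde Z-Z$. By (5.1), Step 3 has the fixed point $(I+Z)c$ and the iteration matrix $\mathcal M=-\mathcal E(I+Z)^{-1}$. For $|\zeta|\le2$ we have $\|\zeta\mathcal E\|_Z\le\frac12$, so Lemma 2.2 gives $\|Z+\zeta\mathcal E\|\le1-\mu/2$. Therefore

$$\|(I-\zeta\mathcal M)^{-1}\|=\|(I+Z)(I+Z+\zeta\mathcal E)^{-1}\|\le4/\mu.$$

By Lemma 2.4, the iterates have moderate norms, and $\tilde O(1)$ steps, each performed to a suitable tolerance, are enough.

Steps 1 and 2 cost $\tilde O(s)$, and Theorem 4.1 bounds the cost of each iteration. This proves (i), and also (ii) when $\chi>3N$. When $\chi\le3N$, the hypothesis of Lemma 4.3 holds with the similarity $\Delta_0\Delta^{-1}$, which proves (ii).

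For $Y$, use $c=(0,b)$ and read the first $n$ components. For the transposes, transpose (1.1) and its dual. The new coefficient matrix is a symmetric permutation of $\mathcal K^T$. ∎

**Corollary 5.1.** *Under the hypotheses of Theorem 5.1, suppose that $\Delta_0\mathcal K\Delta_0^{-1}$ is symmetric for a positive diagonal $\Delta_0$ of condition number at most $\kappa$. Then a product with $X$ costs $\tilde O(s)$ operations. The whole matrix $X$ can w.h.p. be computed with error at most $\varepsilon$ in $\tilde O(s\min\{m,n\})$ operations.*

*Proof.* A symmetric nonsingular M-matrix is positive definite, so we may take $\chi=1$. Compute all columns, or all rows, with error $\varepsilon/\sqrt N$. ∎

**Remark 5.1.** Nearly singular equations are covered, since $\kappa$ enters only through its logarithm. Exactly singular $\mathcal K$ and rounding errors are not treated. The powers of the logarithm are large, and no claim is made about practical running times.

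## 6 Hard examples

The $k$-Cycle Hypothesis [26] states that for every $\delta>0$ there is a $k$ such that directed $k$-cycles in graphs with $M$ arcs cannot be detected in $O(M^{2-\delta})$ time. We understand it in the randomized model used above. The following reduction is unconditional.

**Theorem 6.1.** *Let $0<\delta\le\beta\le\frac12$. Suppose that the task of Theorem 5.1 can be performed in $\tilde O(s^{1+\beta-\delta})$ operations for all $s^\beta$-sectorial $\mathcal K$ with $C=0$. Then, for every fixed $k\ge3$, directed $k$-cycles can be detected in $M^{2-\delta}\log^{O(1)}M$ operations.*

*Proof.* Use colour coding [27]: colour the vertices at random by residues modulo $k$, and keep the arcs that increase the colour by one. A given $k$-cycle survives with constant probability, and every remaining closed walk of length $k$ is a cycle. So it suffices to detect closed walks of length $k$ in a graph with at most $M$ arcs and $2M$ vertices. We may assume that $M$ is large. Put

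$$r=\lfloor M^\beta/\log M\rfloor,\quad\ell=\lceil2(k+1)\log M\rceil,\quad t_a=\ell a^2,\quad T=t_r\le M,\quad\theta=1-\frac1T,\quad\tau=\frac1{2TM}.$$

One equation will test whether any of $r$ chosen vertices $v_1,\dots,v_r$ lies on such a walk. Take $C=0$, $A=I-A_0$ and $D=I-D_0$, with the following weighted adjacency matrices.

* $A_0$ is a path $0\to1\to\dots\to T$ with weights $\theta$.
* $D_0$ contains layers $0,\dots,k$, each a copy of the vertex set, joined consecutively by the arcs of the graph with weight $\tau$. It also contains a path $T'\to\dots\to1'\to0'$ with weights $\theta$. An arc of weight $\tau$ leads from $v_a$ in layer $k$ to $(t_a-k-1)'$.
* $B$ has an arc of weight $\tau$ from position $t_a$ of the first path to $v_a$ in layer $0$.

Then $M\le s=O(M)$, and all row and column sums of $I-\mathcal K\ge0$ are at most $1-1/(2T)$. So $\mathcal K$ is a nonsingular M-matrix with condition number at most $4T$. Its numerical range lies in the disc $|z-1|\le1-1/(2T)$. Hence (1.2) holds with $\chi=\sqrt{2T}\le s^\beta$.

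Equation (1.1) reads $2X=A_0X+XD_0+B$. Its solution is

$$X=\sum_{i,j\ge0}p(i,j)A_0^iBD_0^j,\qquad p(i,j)=\binom{i+j}i2^{-i-j-1}.$$

If $n_{ab}$ counts the walks of length $k$ from $v_a$ to $v_b$, then

$$\tau^{-k-2}X_{00'}=\sum_{a,b}\theta^{t_a+t_b-k-1}\,p(t_a,t_b)\,n_{ab}.$$

We have $p(t_a,t_a)\ge1/(4\sqrt T)$ and $\theta^{2T}\ge\frac1{16}$. For $a\ne b$, Hoeffding's inequality gives

$$p(t_a,t_b)\le\exp\left(-\frac{(t_a-t_b)^2}{2(t_a+t_b)}\right)\le e^{-\ell/2}\le M^{-k-1}.$$

There are at most $M^k$ walks in total. So the sum is at least $1/(64\sqrt M)$ if some $n_{aa}>0$, and at most $1/M$ otherwise.

One product with $X$, to accuracy $\varepsilon=\tau^{k+2}/M=M^{-O(k)}$, distinguishes these cases. Testing all vertices takes $O(M^{1-\beta}\log M)$ such products, which gives the stated bound. ∎

Under the $k$-Cycle Hypothesis, Theorem 5.1(ii) therefore has the optimal exponent for $\chi=s^\beta$ with $0<\beta\le\frac12$. Since $N\le s$, the case $\beta=\frac12$ also rules out replacing $\sqrt N$ by $N^{1/2-\delta}$ in Theorem 5.1(i).
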